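# SCAFFOLD in Two Lemmas: A Short Convergence Proof for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SCAFFOLD (Karimireddy et al., 2020) is a standard method for federated learning on heterogeneous data. Its main theorem gives rates for strongly convex, general convex and non-convex objectives under client sampling and gradient noise. The original proof runs through two separate chains of four lemmas.

We prove all three rates from two short lemmas, neither of which uses convexity. The proof compares the control variates with the gradients at a slowly moving *anchor*. This is the optimum for convex objectives and a moving average of the iterates for non-convex ones. The same argument improves the non-convex sampling factor from $(N/S)^{2/3}$ to $1+N^{2/3}/S$, where $S$ of $N$ clients take part in each round.

## 1 Introduction

In federated learning, clients take several gradient steps on their own data before a server averages the results. When the data differ, the local models drift apart. SCAFFOLD corrects this drift with one stored gradient estimate, or control variate, per client. Karimireddy et al. (2020, Theorems III and VII) give rates for it that need no similarity between clients.

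Their analysis tracks three coupled errors: the variance of the server update, the client drift, and the lag of the control variates. Each error has a lemma, and a fourth lemma combines them. All four are then redone for non-convex functions, where the lag is measured through a table of $NK$ past iterates ($K$ is the number of local steps).

We track a single error, the largest distance that a local or server model moves in a round, in mean square. One inequality for this quantity yields all three rates.

**Contributions.**

- We prove the theorem for all $N,S,K$, every global step-size $\eta_g\ge1$ and both control-variate options, keeping the original step-size ranges and exponential rate.
- The proof has no recursion over local steps and no table of past iterates. The convex and non-convex cases share both lemmas.
- With $\eta_g=\sqrt S$, the dependence on client sampling improves in the general convex and non-convex cases.

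Remark 2 records three misprints in the original statement and how we read them.

**Related work.** The later analyses that we know treat part of the theorem or change the algorithm (Table 1). The original proof is therefore our benchmark for the whole statement. Appendix A credits the ideas that we reuse.

*Table 1. Analyses of SCAFFOLD and its variants. The sampling factor multiplies $1/\epsilon$ in the non-convex round complexity.*

| Analysis | Objectives | Scope | Sampling factor |
|---|---|---|---|
| Karimireddy et al. (2020) | all three | sampling and noise | $(N/S)^{2/3}$ |
| Huang et al. (2024) | non-convex | compressed variant | $N/S$ |
| Crawshaw & Liu (2024) | non-convex | amplified variant | $N/S$ |
| Cheng et al. (2024) | non-convex | momentum variant | $1+N^{2/3}/S$ |
| Mangold et al. (2025) | strongly convex | no sampling | – |
| Tovmasyan et al. (2026) | convex, non-convex | Hessian similarity; sampling only without noise | – |
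| Dai & Yan (2026) | strongly convex average | no $1/S$ in the one-round noise term | – |
| This paper | all three | sampling and noise | $1+N^{2/3}/S$ |

## 2 Setup

The goal is to minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, where $f^\star:=\inf f>-\infty$. We write $|\cdot|$ for the Euclidean norm and always assume:

- **(A1)** Each $\nabla f_i$ is $\beta$-Lipschitz.
- **(A2)** Each query $g_i(x)$ uses a fresh independent sample, has mean $\nabla f_i(x)$, and satisfies $\mathbb E|g_i(x)-\nabla f_i(x)|^2\le\sigma^2$.

The convex results also assume:

- **(A3)** $f$ has a minimizer $x^\star$, and for some $\mu\ge0$ and all $i,x,y$,
$$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac\mu2|y-x|^2.$$

For a starting point $x^0$, let $F:=f(x^0)-f^\star$ and $D:=|x^0-x^\star|$.

## 3 SCAFFOLD algorithm

**Method.** Round $r=0,1,\dots$ starts with a server model $x^r$, control variates $c_i^r$ and their mean $c^r$. A uniformly random set $\mathcal S^r$ of $S$ clients is drawn. Each of them sets $y_{i,0}=x^r$ and computes
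$$y_{i,k+1}=y_{i,k}-\eta_l\big(g_i(y_{i,k})-c_i^r+c^r\big),\qquad 0\le k<K.\tag{1}$$
It then forms a new estimate $\hat c_i$. Option I makes an extra pass and averages $K$ fresh queries $g_i(x^r)$. Option II takes
$$\hat c_i=c_i^r-c^r+\frac{x^r-y_{i,K}}{K\eta_l}=\frac1K\sum_{k<K}g_i(y_{i,k}).$$
The round ends with
$$x^{r+1}=x^r+\frac{\eta_g}{S}\sum_{i\in\mathcal S^r}(y_{i,K}-x^r),\qquad c_i^{r+1}=\begin{cases}\hat c_i&i\in\mathcal S^r,\\ c_i^r&\text{otherwise.}\end{cases}\tag{2}$$
After $R$ rounds, the output $\bar x$ is $x^r$ with probability proportional to a deterministic weight $w_r$, for $0\le r<R$.

A *warm start* sets each $c_i^0$ to an average of $K$ queries $g_i(x^0)$. As in the original analysis, this takes $\lceil N/S\rceil$ preliminary rounds, which are not counted in $R$.

**Usefulness of an anchor.** We want $c_i^r$ to be close to $\nabla f_i(x^r)$. This error is awkward to follow, because the same random set updates both the control variates and the model. Against a target fixed before the round, the mean squared error obeys an exact identity: a fraction $S/N$ of it is replaced by fresh error. We therefore use the target $\nabla f_i(z^r)$, for an anchor $z^r$ that moves slowly. The anchor appears only in the proof.

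## 4 Convergence of SCAFFOLD

The error of the output is $\mathbb Ef(\bar x)-f^\star$ in the convex cases and $\mathbb E|\nabla f(\bar x)|^2$ otherwise.

**Theorem 1.** *Assume (A1) and (A2), and run SCAFFOLD with a warm start and $\eta_g=\sqrt S$. For suitable $\eta_l$ and weights, the error is at most $\epsilon$ after the following numbers of rounds.*

- ***Strongly convex*** *((A3) with $\mu>0$):*
$$R=\tilde O\Big(\frac{\sigma^2}{\mu KS\epsilon}+\frac\beta\mu+\frac NS\Big).$$
- ***General convex*** *((A3) with $\mu=0$):*
$$R=O\Big(\frac{\sigma^2D^2}{KS\epsilon^2}+\frac{\beta D^2}{\epsilon}+\frac{NF}{S^2\epsilon}\Big).$$
- ***Non-convex:***
$$R=O\Big(\frac{\beta\sigma^2F}{KS\epsilon^2}+\Big(1+\frac{N^{2/3}}S\Big)\frac{\beta F}\epsilon\Big).$$

Appendix C proves a more general version. The non-convex rate equals the one that Cheng et al. (2024) obtain by adding momentum, so momentum is not needed for that rate.

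**Proof sketch.** Let $m$ be the movement in a round and $\eta=K\eta_l\eta_g$ the effective step-size. Evaluating gradients at the local models instead of the server model changes every displacement by at most $\eta\beta m$. This is a small fraction of $m$, so it can be absorbed (Lemma 1).

What remains is the error of the control variates. It contracts at a rate of order $S/N$ as long as the anchor moves at a comparable rate (Lemma 2). Inserting the resulting bound on $m$ into the usual one-step inequality for SGD gives each of the rates.

## 5 Conclusion

The convergence theorem of SCAFFOLD reduces to one bound on how far the models move in a round. Convexity enters only through the choice of anchor and the final descent inequality. We have not revisited the separate results of Karimireddy et al. on FedAvg and on Hessian similarity.

## References

- Cheng, Z., Huang, X., Wu, P., Yuan, K. (2024). Momentum benefits non-iid federated learning simply and provably. *ICLR*. arXiv:2306.16504.
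- Crawshaw, M., Liu, M. (2024). Federated learning under periodic client participation and heterogeneous data: a new communication-efficient algorithm and analysis. arXiv:2410.23131.
- Dai, S., Yan, M. (2026). Federated optimization under averaged strong convexity assumption. arXiv:2611.39302.
- Defazio, A., Bach, F., Lacoste-Julien, S. (2014). SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. arXiv:1407.0202.
- Gorbunov, E., Hanzely, F., Richtárik, P. (2021). Local SGD: unified theory and new efficient methods. *AISTATS*.
- Hofmann, T., Lucchi, A., Lacoste-Julien, S., McWilliams, B. (2015). Variance reduced stochastic gradient descent with neighbors. *NeurIPS*.
- Huang, X., Li, P., Li, X. (2024). Stochastic controlled averaging for federated learning with communication compression. *ICLR*. arXiv:2308.08165.
- Johnson, R., Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
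- Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., Suresh, A. T. (2020). SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*. arXiv:1910.06378.
- Li, Z., Richtárik, P. (2020). A unified analysis of stochastic gradient methods for nonconvex federated optimization. arXiv:2006.07013.
- Mangold, P., Durmus, A., Dieuleveut, A., Moulines, E. (2025). Scaffold with stochastic gradients: new analysis with linear speed-up. *ICML*. arXiv:2503.07594.
- Mishchenko, K., Khaled, A., Richtárik, P. (2020). Random reshuffling: simple analysis with vast improvements. *NeurIPS*.
- Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer.
- Reddi, S. J., Sra, S., Póczos, B., Smola, A. (2016). Fast incremental method for nonconvex optimization. arXiv:1603.06159.
- Stich, S. U. (2019). Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.
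- Tovmasyan, Z., Hanzely, S., Shulgin, E., Richtárik, P., Stich, S. U. (2026). SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663.
- Zhang, J., Luo, Z.-Q. (2020). A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM Journal on Optimization*.

# Appendix

## A Related work and significance

**The original analysis.** We take two devices from Karimireddy et al. (2020): letting unsampled clients run virtually, and the three-point inequality (5), which we reprove. The weights and step-size tuning follow their paper and Stich (2019).

Their non-convex lag lemma is the delicate part of their proof. Crawshaw & Liu (2024) report a faulty step in the proceedings version and accept a factor $N/S$ in their own analysis. The arXiv version also splits the lag according to whether a client was sampled, as though the new server model were independent of that event. With an anchor, no such step is needed.

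**Variance reduction.** The refresh identity for stored gradients and the form of our convex potential come from analyses of SAGA (Defazio et al., 2014; Hofmann et al., 2015). Gorbunov et al. (2021) use such potentials for local methods. The exponent $2/3$ arises from treating the mean and variance of a step separately, as in Reddi et al. (2016). The factor $1+N^{2/3}/S$ is known for minibatch SAGA with exact gradients (see Li & Richtárik, 2020).

**Drift and reference points.** Bounding drift by a fraction of itself is familiar from shuffling methods (Mishchenko et al., 2020). The anchor resembles the SVRG snapshot (Johnson & Zhang, 2013) and the averaged proximal centre of Zhang & Luo (2020), though those algorithms actually compute their reference points. Our contribution is to use the anchor only in the analysis, together with a single movement bound, so that one lemma serves every case.

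## B Technicalities

### B.1 Additional definitions

We abbreviate
$$p=\frac SN,\quad s=\min\{S,\eta_g^2\},\quad \eta=K\eta_l\eta_g,\quad \theta=\eta\beta,\quad \nu^2=\frac{\sigma^2}K,\quad \tau^2=\frac{\nu^2}s.$$
Throughout, $\eta_g\ge1$, so $p\le1\le s$.

Let every client compute (1) and $\hat c_i$, and draw $\mathcal S^r$ independently afterwards. This does not change the law of the algorithm. Let $\mathcal F_r$ be the history before round $r$. Within a round we drop the index $r$ and write $+$ for $r+1$.

For random vectors $a_1,\dots,a_N$, define
$$\|a_i\|:=\Big(\frac1N\sum_{i=1}^N\mathbb E|a_i|^2\Big)^{1/2}.$$
Here $i$ is a dummy index, and $\|a\|^2=\mathbb E|a|^2$ for a single vector. This is an $L^2$ norm, so it obeys the triangle inequality. We assume $\|c_i^0\|<\infty$. All norms below are then finite, by (A1), (A2) and induction.

### B.2 Some standard facts

**Sampling.** If fixed vectors $e_i$ sum to zero, then
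$$\mathbb E\Big|\frac1S\sum_{i\in\mathcal S}e_i\Big|^2\le\frac1{SN}\sum_i|e_i|^2.\tag{3}$$
The diagonal terms give the right side. The remaining pairs are all sampled with equal probability, and $\sum_{i\ne j}\langle e_i,e_j\rangle=-\sum_i|e_i|^2\le0$.

**Smoothness and convexity.** Suppose $\nabla\phi$ is $\beta$-Lipschitz. Then $\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$ is at most $\frac\beta2|x-y|^2$. If $\phi$ is convex, it is also at least $\frac1{2\beta}|\nabla\phi(x)-\nabla\phi(y)|^2$ (Nesterov, 2018, Lemma 1.2.3 and Theorem 2.1.5).

Under (A3), averaging the lower bound over the clients with $y=x^\star$ gives
$$|\nabla f(x)|^2\le\frac1N\sum_i|\nabla f_i(x)-\nabla f_i(x^\star)|^2\le2\beta\big(f(x)-f^\star\big).\tag{4}$$
Splitting $x-x^\star=(x-y)+(y-x^\star)$ and using the upper bound and (A3) gives
$$\begin{aligned}\langle\nabla f_i(y),x-x^\star\rangle&\ge f_i(x)-f_i(x^\star)-\tfrac\beta2|x-y|^2+\tfrac\mu2|y-x^\star|^2\\&\ge f_i(x)-f_i(x^\star)+\tfrac\mu4|x-x^\star|^2-\beta|x-y|^2.\end{aligned}\tag{5}$$
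The last step uses $|y-x^\star|^2\ge\frac12|x-x^\star|^2-|x-y|^2$ and $\mu\le\beta$.

## C Convergence of SCAFFOLD

Here is the general statement. In the convex cases, let
$$\tilde D^2:=D^2+\tfrac1{2\beta^2}\|c_i^0-\nabla f_i(x^\star)\|^2.$$

**Theorem 2.** *Assume (A1) and (A2), and run SCAFFOLD with either option and any $\eta_g\ge1$. Fix any*
$$\omega\ge\max\{1,(ps)^{-1}\},\qquad\lambda\ge\max\{1,(p^2s)^{-1/3}\}.$$
*Each bound below holds for some weights and some $\eta$ in the stated range.*

- ***Strongly convex:*** *with $\eta\le\min\{\frac1{81\beta},\frac p{15\mu}\}$ and $R\ge\max\{\frac{162\beta}\mu,\frac{30}p\}$,*
$$\mathbb Ef(\bar x)-f^\star\le\tilde O\Big(\frac{\tau^2}{\mu R}\Big)+4\mu\omega\tilde D^2\exp\Big(-\min\Big\{\frac\mu{162\beta},\frac p{30}\Big\}R\Big).$$
- ***General convex:*** *with $\eta\le\frac1{81\beta}$ and $R\ge1$,*
$$\mathbb Ef(\bar x)-f^\star=O\Big(\frac{\tau\tilde D}{\sqrt R}+\frac{\sqrt\omega\,\beta\tilde D^2}R\Big).$$
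*With a warm start, one can also achieve $O\big(\frac{\tau D}{\sqrt R}+\frac{\beta D^2}R+\frac F{psR}\big)$.*
- ***Non-convex:*** *with a warm start, $\eta\le\frac1{24\lambda\beta}$ and $R\ge1$,*
$$\mathbb E|\nabla f(\bar x)|^2=O\Big(\tau\sqrt{\frac{\beta F}R}+\frac{\lambda\beta F}R\Big).$$

**Remark 1.** We have $\tau^2\le\frac{\sigma^2}{KS}(1+S/\eta_g^2)$. The choices $\omega=N/S$ and $\lambda=(N/S)^{2/3}$ are always allowed, and they give Theorems III and VII of Karimireddy et al. Taking $\eta_g=\sqrt S$ and the smallest allowed $\omega,\lambda$ gives Theorem 1. The original non-convex proof also initializes the control variates at $x^0$. Inequality (12) below covers any other initialization.

**Remark 2.** We correct three misprints in the original statements.

- Their Theorem III defines $D$ as a squared distance, where the distance is meant.
- The non-convex noise term of their Theorem VII omits a factor $\sqrt\beta$, which their Theorem III accounts for.
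- The general convex term $NF/S$ in their Theorem III should be $NF/(S\epsilon)$, which is what their argument gives. Appendix D shows that the bound is false as printed.

### C.1 Lemmas tracking errors

Define the *movement* in round $r$ by
$$m_r:=\max\Big\{\|x^{r+1}-x^r\|,\ \max_{0\le k\le K}\|y_{i,k}-x^r\|\Big\}.$$

**Bounding the movement.** One argument handles the clients and the server together.

**Lemma 1.** *Let $h:=\|c_i-\nabla f_i(x)\|$. Then*
$$(1-\theta)\,m\le\eta Q,\qquad\text{where}\quad Q^2:=\|\nabla f(x)\|^2+\frac{h^2+\nu^2}s.$$

*Proof.* Let $e_i:=(\nabla f_i(x)-c_i)-(\nabla f(x)-c)$. These vectors are centred, so $\sum_ie_i=0$ and $\|e_i\|\le h$. Let $\xi_{i,j}:=g_i(y_{i,j})-\nabla f_i(y_{i,j})$. By (1),
$$y_{i,k}-x=-\frac\eta{\eta_g}(a_{i,k}+b_{i,k}),$$
where
$$a_{i,k}:=\frac1K\sum_{j<k}\big(\nabla f(x)+e_i+\xi_{i,j}\big),\qquad b_{i,k}:=\frac1K\sum_{j<k}\big(\nabla f_i(y_{i,j})-\nabla f_i(x)\big).$$

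By (A1), $\|b_{i,k}\|\le\beta m$. Jensen's inequality and the independence of $\mathcal S$ then give $\|\frac1S\sum_{i\in\mathcal S}b_{i,K}\|\le\beta m$.

Given $\mathcal F_r$ and $\mathcal S$, the $\xi_{i,j}$ are martingale differences, so they have mean zero and are pairwise orthogonal. Together with $\sum_ie_i=0$ and (3), this gives
$$\|a_{i,k}\|^2\le\|\nabla f(x)\|^2+h^2+\nu^2\le\eta_g^2Q^2,$$
$$\Big\|\frac1S\sum_{i\in\mathcal S}a_{i,K}\Big\|^2\le\|\nabla f(x)\|^2+\frac{h^2+\nu^2}S\le Q^2.$$
By the triangle inequality and (2), both $\|y_{i,k}-x\|$ and $\|x^+-x\|$ are at most $\eta(Q+\beta m)$. Hence $m\le\eta Q+\theta m$. ∎

**Removing the control variates.** An *anchor* is a sequence of square-integrable, $\mathcal F_r$-measurable points $z^r$, together with numbers $\ell_r$ such that
$$\|\nabla f_i(x^r)-\nabla f_i(z^r)\|\le\ell_r,\qquad\|\nabla f_i(z^{r+1})-\nabla f_i(z^r)\|\le p\,\ell_r.\tag{6}$$
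We measure the error of the control variates at the anchor, in excess of the noise level:
$$C_r:=\max\big\{0,\ \|c_i^r-\nabla f_i(z^r)\|^2-\nu^2\big\},\qquad P_r:=\frac{10\eta^2}{ps}\,C_r.$$

**Lemma 2.** *If $\theta\le\frac1{24}$, then for any anchor,*
$$\tfrac32m_r^2\le2\eta^2\|\nabla f(x^r)\|^2+\frac{66\eta^2}s(\ell_r^2+\nu^2)+\big(1-\tfrac p{10}\big)P_r-P_{r+1}.$$

*Proof.* Put $B:=\ell^2+\beta^2m^2+\nu^2$. In Option II, $\hat c_i-\nabla f_i(x)$ is $b_{i,K}$ plus an average of $K$ noise terms. In Option I, it is just such an average. In both cases,
$$\|\hat c_i-\nabla f_i(z)\|^2\le(\ell+\beta m+\nu)^2\le4B-2\ell^2.$$
Each client is sampled with probability $p$, independently of $(c_i,\hat c_i,z)$. Therefore
$$\begin{aligned}\|c_i^+-\nabla f_i(z)\|^2&=(1-p)\|c_i-\nabla f_i(z)\|^2+p\|\hat c_i-\nabla f_i(z)\|^2\\&\le(1-p)(C+\nu^2)+p(4B-2\ell^2).\end{aligned}$$
Now move the anchor. Young's inequality, (6) and $p\le1$ give
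$$\begin{aligned}\|c_i^+-\nabla f_i(z^+)\|^2&\le\big(1+\tfrac p2\big)\|c_i^+-\nabla f_i(z)\|^2+\big(1+\tfrac2p\big)p^2\ell^2\\&\le\big(1-\tfrac p2\big)(C+\nu^2)+6pB.\end{aligned}$$
Thus $C^+\le(1-\frac p2)C+6pB$, which rearranges to
$$2C\le30B+\tfrac5p\big[(1-\tfrac p{10})C-C^+\big].$$
By (6) again, $h^2\le2(C+\nu^2)+2\ell^2$. Hence
$$h^2+\nu^2\le2C+3B\le33B+\tfrac5p\big[(1-\tfrac p{10})C-C^+\big].$$
Square Lemma 1, insert this bound, and move the $m^2$ term to the left using $s\ge1$:
$$\big[(1-\theta)^2-33\theta^2\big]m^2\le\eta^2\|\nabla f(x)\|^2+\frac{33\eta^2}s(\ell^2+\nu^2)+\tfrac12\big[(1-\tfrac p{10})P-P^+\big].$$
The coefficient on the left is at least $\frac{496}{576}>\frac34$. Multiplying by two finishes the proof. ∎

**The mean step.** The corrections $c-c_i$ sum to zero, so
$$\mathbb E[x^{r+1}-x^r\mid\mathcal F_r]=-\eta u^r,\qquad u^r:=\mathbb E\Big[\frac1{NK}\sum_i\sum_{k<K}\nabla f_i(y_{i,k})\,\Big|\,\mathcal F_r\Big].\tag{7}$$
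By (A1) and Jensen's inequality, $\|u^r-\nabla f(x^r)\|\le\beta m_r$.

From here on we assume $F>0$, since otherwise we may output $x^0$. In step-size formulas, division by $\tau=0$ is read as $+\infty$.

### C.2 Convergence for convex functions

**Progress in one round.** Let $\delta_r:=\mathbb Ef(x^r)-f^\star$ and choose
$$z^r:=x^\star,\qquad\ell_r^2:=2\beta\delta_r.$$
By (4), this is an anchor and $\|\nabla f(x^r)\|\le\ell_r$.

Suppose $\theta\le\frac1{81}$ and $\mu\eta\le\frac p{15}$. Expand the square and use (7), then apply (5) with $y=y_{i,k}$:
$$\|x^{r+1}-x^\star\|^2\le\big(1-\tfrac{\mu\eta}2\big)\|x^r-x^\star\|^2-2\eta\delta_r+(1+2\theta)m_r^2.$$
Lemma 2 bounds the last term. Its gradient and $\ell_r$ terms total at most $68\eta^2\ell_r^2=136\theta\eta\delta_r\le\frac74\eta\delta_r$. Since $\frac{\mu\eta}2\le\frac p{10}$, the potential $\Phi_r:=\|x^r-x^\star\|^2+P_r$ satisfies
$$\Phi_{r+1}\le\big(1-\tfrac{\mu\eta}2\big)\Phi_r-\tfrac\eta4\delta_r+66\eta^2\tau^2.$$
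Multiply by $w_r:=(1-\frac{\mu\eta}2)^{-(r+1)}$ and sum over $r<R$. With $W:=\sum_{r<R}w_r$, we obtain
$$\mathbb Ef(\bar x)-f^\star\le\frac{4\Phi_0}{\eta W}+264\,\eta\tau^2.\tag{8}$$

**Final rates.** The definition of $P_0$ gives $\Phi_0\le\max\{1,20\theta^2\omega\}\tilde D^2\le\omega\tilde D^2$.

*Strongly convex.* Take
$$\eta=\min\Big\{\frac1{81\beta},\frac p{15\mu},\frac{2L}{\mu R}\Big\},\qquad L:=\log\Big(e+\frac{\mu^2R\,\omega\tilde D^2}{\tau^2}\Big).$$
The assumption on $R$ gives $\mu\eta R\ge2$, so
$$\eta W=\tfrac2\mu\big[(1-\tfrac{\mu\eta}2)^{-R}-1\big]\ge\tfrac1\mu e^{\mu\eta R/2}.$$
The first term of (8) is therefore at most $4\mu\omega\tilde D^2e^{-\mu\eta R/2}$. If $\eta=2L/(\mu R)$, this is at most $4\tau^2/(\mu R)$. Otherwise it is the exponential term of Theorem 2. The second term of (8) vanishes if $\tau=0$ and is at most $528L\tau^2/(\mu R)$ otherwise.

*General convex.* Here $W=R$. Take $\eta=\min\{\frac1{81\beta\sqrt\omega},\frac{\tilde D}{\tau\sqrt R}\}$. Then $\Phi_0\le\tilde D^2$, and (8) gives the first bound.

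With a warm start, (A2) and (4) give $C_0\le2\beta F$, so $\Phi_0\le D^2+\frac{\eta F}{4ps}$. Taking $\eta=\min\{\frac1{81\beta},\frac D{\tau\sqrt R}\}$ in (8) gives the second bound. ∎

### C.3 Convergence for non-convex functions

**The anchor.** Choose
$$z^0:=x^0,\qquad z^{r+1}:=z^r+p(x^r-z^r),\qquad\ell_r:=\beta\|x^r-z^r\|.$$
Both conditions in (6) follow from (A1). With all sums over $0\le r<R$, write
$$G:=\sum\|\nabla f(x^r)\|^2,\qquad U:=\sum\|u^r\|^2,\qquad M:=\sum m_r^2.$$

We have $x^+-z^+=(1-p)(x-z)+(x^+-x)$. Given $\mathcal F_r$, this vector has mean $(1-p)(x-z)+p(-\eta u/p)$, and its expected conditional variance is at most $m^2$. Convexity of the squared norm gives
$$\ell_{r+1}^2\le(1-p)\ell_r^2+\frac{\theta^2}p\|u^r\|^2+\beta^2m_r^2.$$
Since $\ell_0=0$, summing yields
$$\sum\ell_r^2\le\frac{\theta^2}{p^2}U+\frac{\beta^2}pM.\tag{9}$$

**Total movement.** Sum Lemma 2 over the rounds, insert (9), and multiply by $\beta$:
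$$\tfrac32\beta M\le2\theta\,\eta G+\frac{66\theta^3}{p^2s}\,\eta U+\frac{66\theta^2}{ps}\,\beta M+66\beta\eta^2\tau^2R+\beta P_0.$$
Suppose $\theta\le\frac1{24\lambda}$. Then $(24\theta)^3\le p^2s$ and $(24\theta)^2\le(p^2s)^{2/3}\le ps$. The first three coefficients on the right are thus at most $\frac12$, $1$ and $\frac14$. Hence
$$\tfrac54\beta M\le\tfrac\eta2G+\eta U+66\beta\eta^2\tau^2R+\beta P_0.\tag{10}$$

**Progress.** Smoothness and (7) give
$$\begin{aligned}\mathbb Ef(x^+)-\mathbb Ef(x)&\le-\eta\,\mathbb E\langle\nabla f(x),u\rangle+\tfrac\beta2m^2\\&=-\tfrac\eta2\big(\|\nabla f(x)\|^2+\|u\|^2-\|u-\nabla f(x)\|^2\big)+\tfrac\beta2m^2.\end{aligned}$$
Using $\|u-\nabla f(x)\|\le\beta m$ and summing over the rounds,
$$\eta(G+U)\le2F+(1+\theta)\beta M\le2F+\tfrac54\beta M.\tag{11}$$

**Final rate.** Substitute (10) into (11). The terms in $U$ cancel, and with uniform weights we obtain
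$$\mathbb E|\nabla f(\bar x)|^2=\frac GR\le\frac{4F+2\beta P_0}{\eta R}+132\,\beta\eta\tau^2.\tag{12}$$
A warm start has $\|c_i^0-\nabla f_i(x^0)\|\le\nu$, so $P_0=0$. The choice
$$\eta=\min\Big\{\frac1{24\lambda\beta},\sqrt{\frac F{\beta\tau^2R}}\Big\}$$
completes the proof of Theorem 2, and hence of Theorem 1. ∎

## D Lower bound for the misprinted term

This appendix justifies the last correction in Remark 2. The proofs above do not use it.

**Proposition 3.** *For general convex functions with $\sigma=0$, a warm start and $\eta\le\frac1{81\beta}$, a budget of $\tilde O(\beta D^2/\epsilon+NF/S)$ rounds does not always suffice for error $\epsilon$.*

*Proof.* Let $\epsilon\le\frac14$, $N=4\lceil\epsilon^{-3/2}\rceil$ and $S=K=\eta_g=1$. On $\mathbb R^2$, take
$$f_i(v,t)=\tfrac{\alpha_i}2v^2+2\epsilon t^2,$$
with $\alpha_i=0$ for half of the clients and $\alpha_i=2$ for the rest. Start at $(1,1)$, so that $\beta=2$, $D^2=2$ and $F\le1$. We claim that error $\epsilon$ requires $R\ge\epsilon^{-3/2}/46$. It is enough to consider $R\le N/4$.

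In the first coordinate, the update direction has conditional mean $v$. It equals the first coordinate of $c$ when $\alpha_i=0$, which has probability $\frac12$. It exceeds that value by $2(v-1)$ when $\alpha_i=2$ and $i$ is sampled for the first time, which has probability at least $\frac14$. Its conditional variance is therefore at least $\frac12\cdot\frac14\cdot4(v-1)^2$, and
$$\mathbb E[(v^+)^2\mid\mathcal F_r]\ge(1-\eta)^2v^2+\tfrac{\eta^2}2(v-1)^2\ge\tfrac{\eta^2}4.$$
In the second coordinate, $\mathbb E[t^r]=(1-4\epsilon\eta)^r$. By the inequalities of Jensen and Bernoulli, every iterate up to round $R$ satisfies
$$\mathbb Ef(x^r)-f^\star\ge\max\big\{\eta^2/8,\ 2\epsilon(1-8\epsilon\eta R)\big\}.$$
Whatever the weights, error $\epsilon$ forces $\eta\le\sqrt{8\epsilon}$ and $R\ge1/(16\epsilon\eta)$. This proves the claim.

Now divide every $f_i$ and the target accuracy by $N$, and multiply $\eta$ by $N$. The iterates and the required number of rounds are unchanged. The proposed budget becomes $\tilde O(4/\epsilon+1)$, which is less than $\epsilon^{-3/2}/46$ for small $\epsilon$. ∎
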